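# Clustered Federated Learning over a Limited Uplink: Sharp Bandwidth Exponent and Resource Allocation for Single-Upload Gaussian Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustered federated learning (CFL) must discover which devices belong together before it can train one model per group. We determine the uplink cost of this discovery in a Gaussian model. There are $S$ equally likely clusters with independent Gaussian centers in dimension $d$ and signal-to-noise ratio $\Delta^2$. Each device uploads once, with arbitrary feedback and unlimited server computation. We let $S\to\infty$ with $\Delta^2/\ln S\to\infty$ and $S\ln^2S\le d/\Delta^2\le S^{O(1)}$. The cost is governed by the critical payload $b^*=(d/\Delta^2)\log_2S$. With $b$ bits per device, $S\ln^2S\le b\le b^*$, learning to classify a new device takes $S^{\alpha(b/b^*)+o(1)}d^2/\Delta^4$ bits in total. Here $\alpha(r)=2-2r$ for $r\le1/3$ and $\alpha(r)=(1+r)^2/(4r)$ for $1/3\le r\le1$. The threshold extends to unequal payloads and independent stragglers, and the converse holds for payloads of every size. Hence payloads of size $o(b^*)$ need at least $S^{1-o(1)}$ times the traffic of payloads of size $b^*$, whatever the compression or clustering algorithm.**

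***Index Terms*—Clustered federated learning, resource allocation, communication lower bounds, Gaussian mixtures, hypercontractivity**

## I. Introduction

Devices in the Internet of Things collect far more data than their radio links can carry. Federated learning responds by exchanging model updates in place of samples [1]. When devices disagree about labels, no single model suits all of them, so CFL divides them into groups and trains a model for each [2], [3].

Xu et al. [4] asked how scarce wireless resources affect CFL. They form clusters before training from the cosine similarity of one gradient per device, and allocate bandwidth for the subsequent training. They assume that every gradient needed for clustering reaches the server. Other work reduces the traffic of particular CFL algorithms [5]. This leaves open how much uplink the discovery of the clusters requires, and whether it should go to many devices or to a few.

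For uncompressed Gaussian data with $\Delta^2\gg\ln S$, the statistical limit is known. On the order of $dS\ln S/\Delta^4$ samples are needed [6], [7], while spectral methods require order $dS^2/\Delta^4$ [8]. Under communication constraints, the bounds for mean estimation [9]–[11] can be applied after revealing the cluster labels, but they then grow only linearly in $S$. Dudeja and Hsu [12] proved communication lower bounds for mixtures with one hidden direction. Other results treat two clusters with one bit per entry [13], one principal component under linear measurements [14], and mixtures with missing entries [15]. To our knowledge, none of these determines how the cost of finding many clusters depends on the payload when the encoder is arbitrary.

This paper determines that dependence, up to factors $S^{o(1)}$, for the single-upload Gaussian model and the scaling of Section II. Its contributions are the following.

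- We prove a converse for every allocation and every adaptive encoder. A bit in an upload of size $b$ is worth at most $S^{-\alpha(b/b^*)}$, and the total worth must reach $d^2/\Delta^4$. For payloads $o(b^*)$, the factor $S^2$ paid by spectral methods is therefore unavoidable even with unlimited computation.
- We give matching protocols for payloads between $S\ln^2S$ and $b^*$. They need no feedback when the payloads are at least a fixed fraction of $b^*$. The server's search is not claimed to be efficient.
- We obtain a nearly optimal allocation among payloads of at most $b^*$: rank the devices by expected spectral efficiency and give each scheduled device $\lfloor b^*\rfloor$ bits.

Several ingredients are borrowed. The curve $\alpha$ is a reparametrization of the sparse-mixture detection boundary of Ingster [16], and tail counting follows Donoho and Jin [17]. Forward and reverse hypercontractivity were used for communication bounds in [18], and truncated likelihood ratios for adaptive lower bounds in [19]. The protocols use rejection sampling, as in [20], and the noisy power method [21]. The main new step shows that feedback cannot amplify weak knowledge of the centers, although all centers are unknown at once.

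Section II gives the model and the threshold. Section III treats allocation and clustering, Section IV evaluates the exponent, and Section V concludes. The two main proofs are in the Appendix.

## II. System Model

Table I collects the notation. The letters $c,C$ denote positive constants that may depend on fixed parameters but not on $S$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

TABLE I. MAIN NOTATION

| Notation | Description |
|---|---|
| $K$, $S$, $d$ | Numbers of devices, clusters and model parameters |
| $\theta_s$, $\Theta$ | Center of cluster $s$, matrix of all centers |
| $\varepsilon$, $\ell$ | $\Delta^2/d$, $\ln S$ |
| $\gamma$ | The law $\mathcal N(0,\varepsilon I_d)$ |
| $b_k$, $q_k$ | Payload and participation probability of device $k$ |
| $b^*$, $r_k$ | $\varepsilon^{-1}\log_2S$, $b_k/b^*$ |

### A. Learning Model

The centers $\theta_1,\dots,\theta_S$ are drawn from $\gamma$. Device $k$ has a hidden label $z_k$, uniform on $[S]=\{1,\dots,S\}$, and holds the rescaled gradient

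$$X_k=\theta_{z_k}+\xi_k,\qquad \xi_k\sim\mathcal N(0,I_d). \tag{1}$$

All centers, labels and noise vectors are independent.

For example, suppose that a device has $n_0$ samples from $\mathcal N(w_{z_k},I_d)$ and that its loss $F_k(w)$ is half their mean squared distance to $w$. Then $X_k=-\sqrt{n_0}\,\nabla F_k(0)$ has the form (1). It is a sufficient statistic, so access to the raw samples gives no advantage.

### B. Latency Model

As in [4], the devices use orthogonal bands and face a deadline. We fix the length of the upload slot. Device $k$ can send $e_k$ bits per hertz in this slot, so bandwidth $B_k$ gives the payload $b_k=\lfloor e_kB_k\rfloor$.

Device $k$ finishes its computation in time with probability $q_k$. Otherwise it sends nothing. These events are independent of one another and of the data.

### C. Upload Protocol

The devices upload once each, in the order $1,\dots,K$. The message $M_k$ takes at most $2^{b_k}$ values. It may be any randomized function of $X_k$, shared randomness and all earlier messages. This permits unlimited feedback and includes simultaneous uploads.

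The server then outputs a rule $g:\mathbb R^d\to[S]$. Its accuracy on a fresh gradient is

$$\mathrm{Acc}=\max_{\pi}\frac1S\sum_{s=1}^S\mathbb P_\xi\big(g(\theta_s+\xi)=\pi(s)\big),$$

where $\pi$ ranges over the permutations of $[S]$.

### D. Performance Analysis

**Assumption 1.** *As $S\to\infty$, we have $\Delta^2/\ell\to\infty$ and $S\ell^2\le d/\Delta^2\le S^{C_0}$ for a fixed $C_0$.*

Define

$$\alpha(r)=\max_{1\le t\le2}\{t-rt(t-1)\}=\begin{cases}2-2r,&0\le r\le1/3,\\ (1+r)^2/(4r),&1/3\le r\le1,\\ 1,&r\ge1.\end{cases} \tag{2}$$

This function is nonincreasing and 2-Lipschitz. For $0<r<1$, the maximizer is $t(r)=\min\{2,(1+r)/(2r)\}$. The *utility* of an allocation is

$$U=\sum_{k=1}^Kq_k\,b_k\,S^{-\alpha(r_k)}. \tag{3}$$

**Theorem 1.** *Let Assumption 1 hold and fix $\delta\in(0,1]$. If $U\le S^{-\delta}d^2/\Delta^4$, then every protocol has $\mathbb E\,\mathrm{Acc}=O(S^{-\delta/4})$. If the server also outputs unit vectors $\hat w_1,\dots,\hat w_S$, then the expected fraction of clusters $s$ with $\max_j\langle\hat w_j,\theta_s\rangle\ge2$ is $O(S^{-\delta/4})$.*

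*Proof:* The proof is in Appendix A.

Since $\|\theta_s\|\approx\Delta\to\infty$, the second claim says that almost every center is nearly orthogonal to all the learned models.

**Theorem 2.** *Let Assumption 1 hold and fix $\delta\in(0,1]$. Suppose that every nonzero payload lies in $[S\ell^2,b^*]$. If $U\ge S^{\delta}d^2/\Delta^4$, then some protocol has $\mathbb E\,\mathrm{Acc}\to1$. If every nonzero payload is also at least $r_0b^*$ for a fixed $r_0>0$, no feedback is needed.*

*Proof:* The proof is in Appendix B.

Letting $\delta$ decrease to zero gives the total cost.

**Corollary 1.** *Let Assumption 1 hold and let all $q_k=1$. With equal payloads $b\in[S\ell^2,b^*]$, the least traffic $Kb$ that achieves $\mathbb E\,\mathrm{Acc}\ge1/2$ is*

$$S^{\alpha(b/b^*)+o(1)}\,d^2/\Delta^4 .$$

*This expression is a lower bound for every $b\ge1$. The least traffic over all allocations is $S^{1+o(1)}d^2/\Delta^4$, and equal payloads $\lfloor b^*\rfloor$ achieve this order.*

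### E. Problem Formulation

The two theorems identify (3) as the objective for the clustering phase. Given a total band $B$, we consider

$$\max_{B_1,\dots,B_K\ge0}U\qquad\text{s.t.}\quad\sum_kB_k\le B,\qquad b_k\le b^*\ \ \forall k. \tag{4}$$

The cap is the upper end of the range of Theorem 2. By (2), larger payloads do not raise the worth of a bit.

## III. Resource Allocation and Device Clustering

### A. Resource Allocation

For $b\le b^*/3$, an upload contributes $b\,4^{\varepsilon b}/S^2$ to the utility. The returns to bandwidth are therefore increasing, which favors concentration.

**Theorem 3.** *Sort the devices by decreasing $q_ke_k$. Give each in turn $\lfloor b^*\rfloor$ bits, and stop when the next device does not fit. If $U^{\max}$ is the optimum of (4), the resulting utility is at least $4^{-\varepsilon}(U^{\max}-b^*/S)$.*

*Proof:* Since $\alpha\ge1$, we have $U\le S^{-1}\sum_kq_kb_k$. Maximizing $\sum_kq_kb_k$ subject to $\sum_kb_k/e_k\le B$ and $0\le b_k\le\lfloor b^*\rfloor$ is a fractional knapsack problem. The stated order solves it with at most one partly served device, whose removal loses at most $b^*$. Each remaining bit is worth at least $S^{-1-2/b^*}=4^{-\varepsilon}/S$. ∎

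Under Assumption 1, both losses are negligible at the threshold $d^2/\Delta^4=\varepsilon^{-2}$.

### B. Device Clustering

The server does not compare the devices in pairs. It looks for directions along which unusually many uploads are large, as in Algorithm 1. Algorithm 2 supplies the samples, using devices with a common payload $b$. Its parameters are fixed in Appendix B.

**Algorithm 1** Tail scan.

> **Input:** samples $Y_i\in\mathbb R^p$, a parameter $r\in(0,1)$, and a small $\eta>0$.
> 1. Set $t=t(r)$, $a=t\sqrt{2r\ell}$ and $\lambda=S^{-1-r(t-1+\eta/2)^2}$.
> 2. Call a unit vector $u$ a candidate if the fraction of samples with $|\langle u,Y_i\rangle|\ge a$ is at least $2\bar\Phi(a)+\lambda$.
> 3. Return a maximal family of candidates whose pairwise absolute cosines are at most $1/2$.

**Algorithm 2** Clustering from $b$-bit uploads.

> 1. Each device keeps its first $D=\lfloor\min\{\Delta^2,\ell^2\}/\varepsilon\rfloor$ coordinates.
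> 2. If $b\ge r_0b^*$, set $O=I_D$. Each device uses a random codebook to convey a noisy copy of its vector.
> 3. Otherwise, run subspace iteration on fresh batches of devices to find a $D\times4S$ orthonormal frame $O$. The remaining devices upload $O^{\mathsf T}X_k$.
> 4. Rescale the samples, adding noise in the second case. Run Algorithm 1 to obtain $u_1,\dots,u_S$.
> 5. Output $g(x)=\arg\max_s|\langle Ou_s,x\rangle|$, computed on the retained coordinates.

## IV. Numerical Evaluation

Table II evaluates (2). Its entries are asymptotic exponents, not simulation results.

TABLE II. TRAFFIC RELATIVE TO THE BEST ALLOCATION, UP TO $S^{o(1)}$

| $b/b^*$ | $o(1)$ | $1/10$ | $1/4$ | $1/3$ | $1/2$ | $1$ |
|---|---|---|---|---|---|---|
| $\alpha$ | $2$ | $9/5$ | $3/2$ | $4/3$ | $9/8$ | $1$ |
| Extra traffic | $S$ | $S^{4/5}$ | $S^{1/2}$ | $S^{1/3}$ | $S^{1/8}$ | $1$ |

A constant-factor change in the payload changes the total cost by a power of $S$. For example, reducing each upload from $b^*$ to $b^*/4$ multiplies the required traffic by $S^{1/2+o(1)}$, and feedback cannot recover this loss.

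## V. Conclusion

For single-upload clustering of Gaussian gradients under Assumption 1, we found the exponent of the uplink cost for all payloads between $S\ln^2S$ and $b^*$, with a converse for every allocation. The converse does not cover a device that uploads repeatedly about the same gradient. That case, the exact cost below $S\ln^2S$ bits per device, and the cost under a polynomial-time server remain open.

## Appendix

### A. Proof of Theorem 1

A *$b$-bit kernel* $W$ is a randomized map from $\mathbb R^d$ to at most $2^b$ messages. Put

$$p_\theta(m)=\mathbb E\,W(m\mid\theta+\xi),\qquad \bar p=\mathbb E_{\theta\sim\gamma}\,p_\theta,\qquad Q=\frac1S\sum_sp_{\theta_s}.$$

Each $p_\theta(m)$ is positive for all $\theta$ or for none, and we discard messages of the second kind.

We use two standard facts. The first is Gaussian isoperimetry [22]. If $G$ has measure at least $1/2$ under $\gamma$ or $\gamma^{\otimes S}$, then

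$$\{x:\operatorname{dist}(x,G)\ge R\}\ \text{ has measure at most }\ e^{-R^2/(2\varepsilon)}. \tag{5}$$

The second follows from Hölder's inequality applied to the Gaussian likelihood ratio. For $\|\theta-\theta'\|\le5$, $\kappa\in(0,1]$ and any set $E$ of messages,

$$p_\theta(E)^{1+\kappa}\le e^{25/\kappa}\,p_{\theta'}(E). \tag{6}$$

**Lemma 1.** *Fix $\theta_0$ and a $b$-bit kernel, and let $\zeta\sim\mathcal N(0,vI_d)$. Put $\tilde p=\mathbb E\,p_{\theta_0+\zeta}$ and $\Lambda=p_{\theta_0+\zeta}/\tilde p$. Let $u=vt(t-1)$ if $t\ge1$, and $u=2vt(t-1)$ if $t\le-1$. If $u\le1$, then*

$$\mathbb E\,\Lambda(m)^t\le\tilde p(m)^{-u},\qquad \mathbb E\sum_m\tilde p(m)\Lambda(m)^t\le2^{bu}.$$

*Proof:* Let $f(y)=W(m\mid\theta_0+\sqrt{1+v}\,y)\in[0,1]$ and $\rho^2=v/(1+v)$. Then $p_{\theta_0+\zeta}(m)=T_\rho f(\zeta/\sqrt v)$, where $T_\rho$ is the Gaussian noise operator, and $\mathbb Ef=\tilde p(m)$. Put $t'=1+\rho^2(t-1)$.

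For $t\ge1$, Nelson's inequality [23] gives $\|T_\rho f\|_t\le\|f\|_{t'}\le\tilde p(m)^{1/t'}$. For $t\le-1$, we have $t'\in[1/2,1)$, and Borell's reverse inequality [24] gives $\|T_\rho f\|_t\ge\|f\|_{t'}\ge\tilde p(m)^{1/t'}$. In both cases,

$$\mathbb E\,\Lambda(m)^t\le\tilde p(m)^{-\rho^2t(t-1)/t'}\le\tilde p(m)^{-u}.$$

Concavity gives $\sum_m\tilde p(m)^{1-u}\le2^{bu}$. ∎

Given the centers, the posterior probability that message $m$ came from cluster $s$ is $w_s(m)=p_{\theta_s}(m)/(SQ(m))$. Its second moment is

$$\Omega_s=\sum_mQ(m)w_s(m)^2=\frac1S\sum_mp_{\theta_s}(m)w_s(m)\le\frac1S.$$

The next lemma bounds $\Omega_s$ outside exceptional sets of exponentially small measure.

**Lemma 2.** *Fix $\eta\in(0,1]$, and let $S$ be large with $1/\varepsilon\ge S$. For every $b$-bit kernel $W$ there are sets $A_W\subset\mathbb R^d$ and $A'_W\subset(\mathbb R^d)^S$ with*

$$\gamma(A_W)\le e^{-1/\varepsilon},\qquad\gamma^{\otimes S}(A'_W)\le e^{-S/\varepsilon},$$

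*such that $\Omega_s\le S^{-\alpha(r)+\eta}$ whenever $\theta_s\notin A_W$ and $\Theta\notin A'_W$. Here $r=b/b^*$.*

*Proof:* If $r\ge1-\eta/2$, then $\alpha(r)\le1+\eta$ and empty sets suffice. Otherwise put $a=20/\eta$ and $\kappa=\eta^2/400$. Note that $2^{b\varepsilon}=S^r$.

*Step 1: the mixture covers every likely set of messages.* We construct $A'_W$ so that, for $\Theta\notin A'_W$,

$$\bar p(E)\ge S^{-a}\quad\Longrightarrow\quad Q(E)\ge S^{-\eta/10}\,\bar p(E). \tag{7}$$

Let $t_0=1+\eta/2$, so that $rt_0\le1-\eta^2/4$. Write $\Lambda_s=p_{\theta_s}/\bar p$. If $\bar p(m)\ge2^{-b}S^{-a-1}$, then Lemma 1 and $\varepsilon\ell\to0$ give

$$\mathbb E\,\Lambda_s(m)^{t_0}\le M_0:=2S^{rt_0(t_0-1)}.$$

Take $\lambda=(2M_0)^{-1/(t_0-1)}=cS^{-rt_0}$. Since $\mathbb E\Lambda_s(m)=1$ and $e^{-x}\le1-x+x^{t_0}$ for $x\ge0$, we obtain $\mathbb Ee^{-\lambda\Lambda_s(m)}\le e^{-\lambda/2}$. For $J\subset[S]$ with $|J|\ge S/2$, independence then gives

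$$\mathbb P\Big(\sum_{s\in J}\Lambda_s(m)<|J|/4\Big)\le e^{-\lambda S/8}\le\exp(-cS^{\eta^2/4}).$$

The remaining messages have total $\bar p$-mass at most $S^{-a-1}$.

Let $G_J$ be the set of $\Theta$ for which the messages with $\sum_{s\in J}\Lambda_s(m)<|J|/4$ have $\bar p$-mass at most $S^{-a}/2$. By Markov's inequality, $G_J$ has measure at least $1/2$. On $G_J$,

$$\bar p(E)\ge S^{-a}\quad\Longrightarrow\quad\frac1{|J|}\sum_{s\in J}p_{\theta_s}(E)\ge\frac{\bar p(E)}8. \tag{8}$$

Let $G$ consist of the points at distance less than 2 from every $G_J$. By (5), its complement has measure at most $2^Se^{-2/\varepsilon}\le1/2$. Define $A'_W=\{\operatorname{dist}(\cdot,G)\ge2\sqrt S\}$. By (5), its measure is at most $e^{-2S/\varepsilon}$.

Given $\Theta\notin A'_W$, choose $\Theta'\in G$ within distance $2\sqrt S$. The set $J=\{s:\|\theta_s-\theta'_s\|\le3\}$ has at least $S/2$ elements. Choose $\Theta''\in G_J$ within distance 2 of $\Theta'$. Then $\|\theta_s-\theta''_s\|\le5$ on $J$. If $\bar p(E)\ge S^{-a}$, then (6), Jensen's inequality and (8) for $\Theta''$ give

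$$Q(E)\ge c\,\bar p(E)^{1+\kappa}\ge cS^{-\eta/20}\,\bar p(E).$$

This proves (7).

*Step 2: level sets of the posterior.* Let $t=t(r)$, so that $\eta/4\le t-1\le1$, and put $M=2S^{rt(t-1)}$. By Lemma 1, the set of $\theta$ with $\sum_m\bar p\,(p_\theta/\bar p)^t\le M$ has measure at least $1/2$. Let $A_W$ consist of the points at distance at least 2 from this set. By (5), $\gamma(A_W)\le e^{-2/\varepsilon}$.

Suppose that $\theta_s\notin A_W$ and $\Theta\notin A'_W$. For $y\in(0,1]$, put $E=\{w_s\ge y\}$ and $x=p_{\theta_s}(E)$. We claim that

$$xy\le S^{1-\alpha(r)+\eta/2}. \tag{9}$$

This is clear if $x\le1/S$. Otherwise, take $\theta'$ within distance 2 of $\theta_s$ that satisfies the moment bound. Hölder's inequality and (6) give

$$\bar p(E)^{t-1}\ge\frac{p_{\theta'}(E)^t}M\ge\frac{c\,x^tS^{-2\kappa}}M\ge S^{-5}. \tag{10}$$

Thus $\bar p(E)\ge S^{-a}$, and (7) yields $x\ge ySQ(E)\ge yS^{1-\eta/10}\bar p(E)$. Raising this to the power $t-1$ and using (10), we get

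$$xy\le xy^{t-1}\le CMS^{1-t+\eta/10+2\kappa}.$$

By (2), this proves (9). Finally,

$$\Omega_s=\frac1S\int_0^1p_{\theta_s}(w_s\ge y)\,dy\le S^{-2}+\ell S^{-\alpha(r)+\eta/2}\le S^{-\alpha(r)+\eta}.\qquad∎$$

We next show that an adaptive protocol cannot steer its exceptional sets onto the true centers.

**Lemma 3.** *Fix $\beta\in(0,1)$ and let $S\le1/\varepsilon\le S^{C_0}$. Suppose that all devices participate and that*

$$\sum_kb_kS^{-\alpha(r_k)}\le S^{-2\beta}\varepsilon^{-2},\qquad1\le b_k\le S^{-2\beta}\varepsilon^{-2}.$$

*Let $A\subset\mathbb R^d$ be determined by the messages and the shared randomness, with $\gamma(A)\le e^{-1/\varepsilon}$. Then $\mathbb P(\theta_s\in A\text{ for some }s)=O(1/S)$.*

*Proof:* Fix the shared randomness. The kernel $W_k$ of device $k$ is then a function of $M_1,\dots,M_{k-1}$.

Split each center into $n=\lceil S^{-\beta}/\varepsilon\rceil$ independent *pieces*:

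$$\theta_s=\sum_{j=1}^n\zeta_{s,j},\qquad\zeta_{s,j}\sim\nu:=\mathcal N(0,vI_d),\qquad v=\varepsilon/n\le\varepsilon^2S^\beta.$$

Write $\zeta$ for the collection of all pieces. Since $K\le S^2\varepsilon^{-2}$, there is a constant $C_1\ge2$ with $Sn(K+1)\le S^{C_1}$.

For a piece $i=(s,j)$, define a reference law $\mathbb P_i$. The pieces keep their prior, but each device in cluster $s$ sees its own fresh copy of $\zeta_i$. Under $\mathbb P_i$, the piece $\zeta_i$ is independent of the other pieces and the messages jointly. At any step, the message law changes from $Q$ to

$$\tilde Q=Q+(\tilde p-p_{\theta_s})/S,$$

where $\tilde p$ and $\Lambda$ are as in Lemma 1 with $\theta_0=\theta_s-\zeta_i$.

*Step 1: one message.* Put $\sigma=2\sqrt{vb_k}\le2S^{-\beta/2}$ and $x(m)=|\ln\Lambda(m)|/\sigma$. Call piece $i$ *quiet* at step $k$ if

$$\sum_m\tilde p(m)e^{x(m)}\le S^{4C_1}.$$

By Lemma 1 with $t=\pm1/\sigma$, this sum has mean at most 4 under $\mathbb P_i$. Therefore

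$$\mathbb P_i(i\text{ is not quiet at some step})\le4KS^{-4C_1}. \tag{11}$$

For a quiet piece, we bound

$$\chi^2(Q\|\tilde Q)=\sum_m\frac{\tilde p(m)^2}{S^2\tilde Q(m)}\,(\Lambda(m)-1)^2$$

by splitting the sum at $x_0=10C_1\ell$.

- If $x\le x_0$, then $|\Lambda-1|\le2\sigma x_0=o(1)$. Hence $\tilde p\le2p_{\theta_s}$ and $\tilde Q\ge Q/2$. These messages contribute at most $32\sigma^2x_0^2\Omega_s$.
- If $x>x_0$, then $(\Lambda-1)^2\le\sigma^2x^2e^{2\sigma x}\le\sigma^2e^{x-x_0/2}$. Since $\tilde Q\ge\tilde p/S$, these messages contribute at most $\sigma^2S^{-C_1}$.

It follows that

$$\chi^2(Q\|\tilde Q)\le C\ell^2vb_k(\Omega_s+S^{-2}). \tag{12}$$

*Step 2: stopping.* Use Lemma 2 with $\eta=\beta/2$. Let $T$ be the first step $k$ at which some piece is not quiet, some $\theta_s$ lies in $A_{W_k}$, or $\Theta$ lies in $A'_{W_k}$. If there is no such step, put $T=K+1$. By convention, $A_{W_{K+1}}=A$ and $A'_{W_{K+1}}=\emptyset$.

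Let $Z=(T,M_1,\dots,M_{T-1})$. The likelihood ratio of $(\zeta,Z)$ under $\mathbb P$ against $\mathbb P_i$ is

$$L_i=\prod_{k<T}Q_k(M_k)/\tilde Q_k(M_k),$$

where the subscript $k$ indicates the kernel $W_k$. The event $\{k<T\}$ is determined by $\zeta$ and the messages before step $k$. On this event, both (12) and Lemma 2 apply. Successive conditioning gives

$$\mathbb EL_i=\mathbb E_iL_i^2\le\exp\Big(C\ell^2v\sum_kb_kS^{-\alpha(r_k)+\beta/2}\Big)\le\exp(C\ell^2S^{-\beta/2})\le2. \tag{13}$$

By Cauchy–Schwarz, (11) and (13), the probability that $T\le K$ and some piece is not quiet at step $T$ is at most $Sn\sqrt{8K}\,S^{-2C_1}=O(S^{-2})$.

*Step 3: the exceptional sets are missed.* Let $\mathcal E$ be either $\{\theta_s\in A_{W_T}\}$, with $J=\{s\}$, or $\{\Theta\in A'_{W_T}\}$, with $J=[S]$. Suppose that $\mathbb P(\mathcal E)\ge S^{-2}$, and let $\mathbb P'$ be the law of $(\zeta,Z)$ conditioned on $\mathcal E$.

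Define $\mathbb P_i^\circ$ like $\mathbb P_i$, but draw the stopping index independently and uniformly from $[K+1]$. Under this law, $\zeta_i$ is independent of $(\zeta_{-i},Z)$. Moreover, $d\mathbb P'/d\mathbb P_i^\circ\le(K+1)S^2L_i$. The chain rule, Jensen's inequality and (13) give

$$\mathbb E'\,\mathrm{KL}\big(\mathbb P'_{\zeta_i\mid\zeta_{-i},Z}\,\|\,\nu\big)\le\mathrm{KL}(\mathbb P'\|\mathbb P_i^\circ)\le\ln\big(2(K+1)S^4\big)\le C\ell. \tag{14}$$

Now condition $\mathbb P'$ on $Z$ and on the pieces of the clusters outside $J$. The remaining $n|J|$ pieces are confined to a set of prior measure at most $e^{-|J|/\varepsilon}$. Their divergence from the prior is therefore at least $|J|/\varepsilon$.

Subadditivity of entropy [22] states that the divergence from a product measure is at most the sum of the expected divergences of the single coordinates given all the others. With (14), it yields

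$$|J|/\varepsilon\le Cn|J|\ell\le C\ell S^{-\beta}|J|/\varepsilon.$$

This is false for large $S$, so $\mathbb P(\mathcal E)<S^{-2}$.

A union bound over these $S+1$ events and the event of Step 2 shows that, with probability $1-O(1/S)$, we have $T=K+1$ and no center lies in $A$. ∎

*Completion of the proof.* By Markov's inequality, with probability at least $1-S^{-\delta/2}$ the participating devices satisfy

$$\sum_kb_kS^{-\alpha(r_k)}\le S^{-\delta/2}\varepsilon^{-2}.$$

Condition on such a participation pattern and delete the silent devices.

Call a device *heavy* if $b_k>S^{-\delta/4}\varepsilon^{-2}$. Heavy devices have $r_k\ge1$, so there are at most $S^{1-\delta/4}$ of them. Condition on their labels, and let $H$ be the set of these labels. Condition further on the centers in $H$, on which devices have labels in $H$, and on the observations of those devices. Their messages can now be simulated from shared randomness.

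What remains is a protocol for $S'=S-|H|=(1-o(1))S$ independent centers. Because $\alpha$ is Lipschitz and is constant beyond 1, replacing $S$ by $S'$, also in $b^*$, changes each $S^{-\alpha(r_k)}$ by a factor $1+o(1)$. Lemma 3 therefore applies with $\beta=\delta/8$ and with $C_0+1$ in place of $C_0$.

View the output $g$ as a kernel with $S$ messages. By Lemma 1 with $t=2$, the mean of $\sum_jp_\theta(j)^2/\bar p(j)$ under $\gamma$ is at most $S^{2\varepsilon}\le2$. The set $G$ on which this sum is at most 4 thus has measure at least $1/2$. Put

$$A=\{\theta:\operatorname{dist}(\theta,G)\ge2\}\cup\{\theta:\max_j\langle\hat w_j,\theta\rangle\ge2\}.$$

Then $\gamma(A)\le(S+1)e^{-2/\varepsilon}\le e^{-1/\varepsilon}$. By Lemma 3, with probability $1-O(1/S)$ no center outside $H$ lies in $A$. This proves the second claim of Theorem 1.

For $\theta\notin A$, inequality (6) with $\kappa=1$ gives $p_\theta(j)\le C\bar p(j)^{1/4}$. On the same event, therefore,

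$$\mathrm{Acc}\le\frac{|H|}S+\frac CS\sum_j\bar p(j)^{1/4}\le S^{-\delta/4}+CS^{-1/4}.$$

This proves the first claim. ∎

### B. Proof of Theorem 2

**Lemma 4.** *Fix $r\in(0,1)$ and $\delta'>0$, and put $\mu=\sqrt{2r\ell}$. Let $p\ge S$, and suppose that all singular values of the matrix with columns $\mu_1,\dots,\mu_S\in\mathbb R^p$ equal $(1+o(1))\mu$. Run Algorithm 1, with a small enough fixed $\eta$, on $\lceil pS^{\alpha(r)+\delta'}\rceil$ independent samples from $S^{-1}\sum_s\mathcal N(\mu_s,I_p)$. With probability $1-o(1)$, it returns $S$ vectors which, after relabeling, satisfy $|\langle u_s,\mu_s\rangle|\ge0.98\|\mu_s\|$.*

*Proof:* Take $t,a,\lambda$ from Algorithm 1, and put $e(x)=1+r(t-1+x)^2$, so that $\lambda=S^{-e(\eta/2)}$. The excess tail in direction $u$ is

$$F(u)=\mathbb P(|\langle u,Y\rangle|\ge a)-2\bar\Phi(a)=\frac1S\sum_sh(\langle u,\mu_s\rangle),$$

where $h(x)=\bar\Phi(a-x)+\bar\Phi(a+x)-2\bar\Phi(a)\ge0$.

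For $u=\mu_s/\|\mu_s\|$, the Gaussian tail estimate gives $F(u)\ge S^{-e(0)-o(1)}$.

We have $h(0)=h'(0)=0$ and $h''(x)\le2a\varphi(a-|x|)$ for $|x|\le a$. Hence $h(x)\le ax^2\varphi(a-|x|)$ on this range. Also $\sum_s\langle u,\mu_s\rangle^2\le2\mu^2$. It follows that

$$\max_s|\langle u,\mu_s\rangle|\le(1-\eta)\mu\quad\Longrightarrow\quad F(u)\le S^{-e(\eta)+o(1)}.$$

The sets $\{y:|\langle u,y\rangle|\ge a\}$ have VC dimension $O(p)$. Put $\psi=\ell S^{-\alpha(r)-\delta'}$. By the relative VC inequalities [25], with probability $1-o(1)$ every such set of probability $P$ has empirical frequency within $C(\sqrt{P\psi}+\psi)$ of $P$. The empirical excess $\hat F$ therefore satisfies, for all $u$,

$$|\hat F(u)-F(u)|\le\tfrac12F(u)+C\Big(\sqrt{\bar\Phi(a)\psi}+\psi\Big).$$

Here $\bar\Phi(a)\le S^{-rt^2}$. In both cases of (2) with $r<1$, substitution shows that

$$rt^2+\alpha(r)=2e(0),\qquad\alpha(r)\ge e(0).$$

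Choose $\eta\le0.01$ with $e(\eta/2)<e(0)+\delta'/2$. The last error term is then $o(\lambda)$. Thus every $\mu_s/\|\mu_s\|$ is a candidate, and every candidate has absolute cosine at least $0.98$ with some $\mu_s$.

Each candidate is therefore within $12^\circ$ of one of the lines $\mathbb R\mu_s$, and these lines meet at angles $90^\circ-o(1)$. Candidates near the same line have absolute cosine above $1/2$, and candidates near different lines have absolute cosine below $1/2$. A maximal family thus contains exactly one candidate per line. ∎

*Step 1: equal payloads.* Divide the nonzero payloads into $O(\ell^2)$ groups, within each of which they differ by a factor of at most $1+1/\ell$. Within a group, $bS^{-\alpha(b/b^*)}$ varies by a bounded factor. Some group carries a fraction $c/\ell^2$ of $U$. Let $b$ be its smallest payload and put $r=b/b^*$. By Chebyshev's inequality, with probability $1-o(1)$ at least

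$$N=\big\lceil S^{\alpha(r)+\delta/2}/(\varepsilon^2b)\big\rceil$$

of its devices participate. We use $b$ bits from each of the first $N$.

Passing to subsequences, we may assume that $r\to r_\infty\in[0,1]$. Step 2 treats $r_\infty>0$ without feedback, and Step 3 treats $r_\infty=0$.

Restrict all vectors to the first $D$ coordinates, with $D$ as in Algorithm 2. Put $\Gamma=\varepsilon D$. Then $\Gamma/\ell\to\infty$, $\Gamma\le\ell^2$ and $D/S\to\infty$.

The singular values of a standard Gaussian $D\times S$ matrix lie within $\sqrt S+x$ of $\sqrt D$, except with probability $2e^{-x^2/2}$ [26]. So we may condition on two events of probability $1-o(1)$:

- All singular values of $\Theta$ equal $(1+o(1))\sqrt\Gamma$.
- The first $4S$ rows of $\Theta$ have least singular value at least $\sqrt{\varepsilon S}/2$.

*Step 2: wide payloads.* Fix $0<r'<r''<r_\infty$ with $\alpha(r')\le\alpha(r_\infty)+\delta/8$. Put $\kappa=2r'\ell/\Gamma=o(1)$ and $R=r''\ell/\varepsilon$.

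A device with vector $X$ conveys a sample of $\mathcal N(\sqrt\kappa X,I_D)$ as follows. It shares with the server its own codebook of $2^b=e^{r\ell/\varepsilon}$ independent standard Gaussian vectors. It accepts each codeword $y$ with probability $\min\{1,e^{\iota(y)-R}\}$, where

$$\iota(y)=\sqrt\kappa\langle X,y\rangle-\kappa\|X\|^2/2.$$

It sends the index of the first accepted codeword, or an arbitrary index if none is accepted.

Under the target law, $\iota$ is normal with mean $\kappa\|X\|^2/2$ and variance $\kappa\|X\|^2$. Except with probability $e^{-cD}$, this mean is at most $(r'+r'')\ell/(2\varepsilon)$. The target law then gives $\{\iota>R\}$ probability at most $e^{-c/\varepsilon}$.

Consequently, an accepted codeword is within $e^{-c/\varepsilon}$ of the target in total variation. Each codeword is accepted with probability at least $e^{-R}/2$, so all are rejected with probability at most $\exp(-2^be^{-R}/2)$. Since $N=S^{O(1)}$ and $1/\varepsilon\ge S$, these errors sum to $o(1)$ over all devices.

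After division by $\sqrt{1+\kappa}$, the samples follow the mixture of Lemma 4 with parameter $r'$, dimension $p=D$ and centers $\mu_s=\sqrt{\kappa/(1+\kappa)}\,\theta_s$. There are enough of them, because

$$N/D\ge S^{\alpha(r)+\delta/2}/(2\ell^3)\ge2S^{\alpha(r')+\delta/4}.$$

*Step 3: narrow payloads.* Now $Nb\ge S^{2+\delta/4}\varepsilon^{-2}$. Every number uploaded below is the projection of some $X_k$ on a unit vector. We clip it to $[-S,S]$ and round it to accuracy $S^{-C}$, which costs $O(\ell)$ bits. With probability $1-o(1)$ no number is clipped, and for large $C$ the rounding affects none of the bounds below. Since $b\ge S\ell^2$, a device can send $4S+m$ numbers, where $m=\lfloor b/\ell^2\rfloor\le D$.

Let $V$ be an orthonormal basis of the span of the centers. The matrix

$$\Sigma=\mathbb EXX^{\mathsf T}-I=\Theta\Theta^{\mathsf T}/S$$

has this span as its range. Its nonzero eigenvalues equal $(1+o(1))\lambda_0$, where $\lambda_0=\Gamma/S$.

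Let $O_0$ consist of the first $4S$ coordinate vectors. For a frame $O_j$, let $\omega_j$ be the least singular value of $V^{\mathsf T}O_j$. Step 1 gives $\omega_0\ge\frac13\sqrt{S/D}$.

In round $j$, split the coordinates into $\lceil D/m\rceil$ blocks of size at most $m$. Assign $N'=\lceil DS^{2+\delta/8}\rceil$ fresh devices to each block $I$. Each sends $X_I$ and $O_j^{\mathsf T}X$. A round uses $O(\ell^6S^{2+\delta/8}/(\varepsilon^2b))=o(N)$ devices.

The server averages $X_I(O_j^{\mathsf T}X)^{\mathsf T}$ within each block, stacks the blocks and subtracts $O_j$. The result is $Y=\Sigma O_j+G$, where $G$ is centered. It takes $O_{j+1}$ to be a frame of $4S$ orthonormal columns whose span contains the range of $Y$.

For fixed unit vectors $x$ and $w$, the quantity $x^{\mathsf T}Gw$ is a sum of independent centered terms. Those from block $I$ have subexponential norm at most $C\ell^2\|x_I\|/N'$. Bernstein's inequality [26] gives

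$$\mathbb P\big(|x^{\mathsf T}Gw|>C\ell^2\sqrt{y/N'}\big)\le2e^{-y}\qquad(0<y\le N').$$

Take union bounds over $1/4$-nets, with $y=CD$ and with $y=CS$. With $\chi=S^{-\delta/20}$, we obtain, with probability $1-o(1)$,

$$\|G\|\le\chi\lambda_0,\qquad\|V^{\mathsf T}G\|\le\chi\lambda_0\sqrt{S/D}.$$

If $\omega_j\ge\frac13\sqrt{S/D}$, the least singular value of $V^{\mathsf T}Y$ is therefore at least $\lambda_0\omega_j/2$. For each unit $x\in\mathbb R^S$, there is a $w$ with $V^{\mathsf T}Yw=x$ and $\|w\|\le2/(\lambda_0\omega_j)$. Then $Yw$ equals $Vx$ plus an orthogonal vector of norm at most $2\chi/\omega_j$. Hence

$$\omega_{j+1}\ge(1+4\chi^2/\omega_j^2)^{-1/2}\ge\min\{1/2,\ \omega_j/(4\chi)\}.$$

Since $\omega_0\ge S^{-O(1)}$, a bounded number of rounds gives $\omega_j\ge1/2$. One more round gives $\omega_{j+1}=1-o(1)$. Call the resulting frame $O$. All singular values of $O^{\mathsf T}\Theta$ equal $(1+o(1))\sqrt\Gamma$.

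At least $N/2\ge S^3$ devices remain, and they upload $O^{\mathsf T}X$. The server multiplies each upload by $\sqrt\kappa$, where $\kappa=2\ell/(3\Gamma)$, adds standard Gaussian noise and divides by $\sqrt{1+\kappa}$. After the noise is added, rounding changes the joint law by $o(1)$ in total variation. Lemma 4 applies with $r=1/3$, $p=4S$ and $\delta'=1/6$, since it then needs only $O(S^{5/2})$ samples.

*Step 4: classification.* In both cases, $\mu_s$ is proportional to $O^{\mathsf T}\theta_s$. Lemma 4 and the near-orthogonality of the $\mu_s$ give

$$|\langle Ou_s,\theta_s\rangle|\ge0.97\sqrt\Gamma,\qquad|\langle Ou_{s'},\theta_s\rangle|\le0.25\sqrt\Gamma\quad(s'\ne s).$$

A fresh device is misclassified only if $|\langle Ou_{s'},\xi\rangle|\ge0.36\sqrt\Gamma$ for some $s'$. This has probability at most $2Se^{-\Gamma/16}$, which tends to zero because $\Gamma/\ell\to\infty$. ∎
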